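\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\h{\mathsf{h}}
\def\Var{\operatorname{Var}}
\def\cO{\mathcal{O}}

\title{The Minimax Regret of Opportunistic Channel Access Is $n^{4/7}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secondary user senses $M$ out of $N$ independent Gilbert-Elliott channels whose transition probabilities are unknown, and is compared with the optimal sensing policy. The known regret bounds of order $\sqrt n$ involve constants that blow up when transition probabilities approach $0$ or $1$. We determine the worst-case regret over the whole parameter space: up to logarithmic factors, it is $n^{4/7}$. We give an algorithm that attains this rate for arbitrary non-identical channels, with a constant polynomial in $N$ and no mixing assumption. We also construct a system of eight channels, each with its own bandwidth and sensing penalty, on which no algorithm does better.
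\end{abstract}

\section{Introduction}

In opportunistic spectrum access, a secondary user looks for idle slots in channels that belong to a primary network. The usual model treats each channel as a two-state Markov chain, which is observed only when it is sensed \cite{LZ}. The transition probabilities are rarely known in advance, so they must be learned while transmitting.

Filippi, Capp\'e and Garivier \cite{FCG} gave finite-horizon guarantees for this task. Their tiling algorithm has regret of order $n^{2/3}(\log n)^{1/3}$ for one channel and for stochastically identical channels, provided that the transition probabilities stay away from $0$ and $1$. They left non-identical channels open. They also observed in simulations that a very persistent channel is hard to estimate and may still be easy to control. This suggests that the cost of learning could be bounded uniformly over the closed parameter cube, and raises the question of the rate.

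Later work does not answer this question. Logarithmic bounds are known against the best fixed channel \cite{TL,LLZ}, and near-logarithmic or logarithmic bounds against a finite list of policies \cite{Dai} or the myopic policy \cite{Barak}. Their constants depend on the instance. Against the optimal policy, the closest result is due to Ortner et al.\ \cite{ORAM}. Their bound is $\tilde O(\sqrt n)$ times the product of the diameters of the chains, and they ask whether the dependence on the diameters is needed. The Bayesian bound of \cite{JAT} involves the mixing time and the span of the bias. The $n^{2/3}$ bound of \cite{WHL} assumes positive correlation and a lower bound on transition probabilities.

Our contribution is to show that the uniform rate is $n^{4/7}$. The upper bound holds for all $N$, $M$ and transition probabilities. The lower bound shows that every $\sqrt n$ bound must contain an instance-dependent factor, even for a fixed number of two-state channels. The obstacle is a channel that alternates almost perfectly. One of its parameters affects the choice of policy, but is visible only between sensings that are an odd number of slots apart.

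Several tools are borrowed. We use likelihood-based confidence regions as in \cite{OMLE}, the elliptical potential argument of \cite{APS}, and the Hellinger process \cite{JS}. Playing the most uncertain of the possibly optimal actions is an idea from partial monitoring \cite{BPS}. Subtracting a baseline that depends only on an exogenous process is used for variance reduction in \cite{Mao}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:algo} presents the algorithm and its regret bound, and Section~\ref{sec:hard} the lower bound. The proofs are in the appendices.

\section{Channel Access Model}\label{sec:model}

Channel $i$ has state $X_t(i)\in\{0,1\}$, where $1$ means idle. It moves to state $1$ with probability $\alpha(i)$ from state $0$, and with probability $\beta(i)$ from state $1$. The channels are independent. The parameter $\theta=(\alpha(i),\beta(i))_{i\le N}\in[0,1]^{2N}$ and the initial state $X_0$ are arbitrary.

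In slot $t$ the user senses a set $A_t$ of $M$ channels and observes their states. A sensed channel pays
\[
r_i(X_t(i))=B(i)X_t(i)-\lambda(i),\qquad 0\le\lambda(i)\le B(i)\le1 ,
\]
where the bandwidth $B(i)$ and the penalty $\lambda(i)$ are known. This is the model of \cite{FCG}, except that the penalty may depend on the channel. Up to an affine change of rewards, it is a restless bandit with two-state arms. If $r_t$ is the total reward in slot $t$, the regret is
\[
R_n(\theta)=\sup_\pi\E^\pi_\theta\sum_{t=1}^nr_t-\E^{\rm alg}_\theta\sum_{t=1}^nr_t .
\]
The supremum is over all sensing policies, which may depend on $\theta$ and $X_0$.

For a given channel, write $\rho=\beta-\alpha$ and $\gamma=1-|\rho|$, and let $\nu=\alpha/(1-\rho)$ when $\rho<1$. If the channel was last seen in state $y$, $a$ slots ago, it is idle with probability
\[
b(a,y)=\nu+\rho^a(y-\nu).
\]
We call $a$ the \emph{age} and $b$ the \emph{belief}. A \emph{gap} is the interval between two consecutive sensings of a channel. It is \emph{odd} or \emph{even} according to its length.

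\section{The Widest Policy Algorithm}\label{sec:algo}

\subsection{Episodes and Compatible Policies}

Let $H=\lceil n^{3/7}\rceil$. An episode begins with a sweep of $N$ slots, in which every channel is sensed. It continues with $H$ \emph{main} slots. Let $\Theta_n\subset(0,1)^{2N}$ be the set of parameters whose coordinates are odd multiples of $1/(2n^2)$.

Given the outcome of the sweep, let $\sigma_\theta$ be the optimal belief-based policy for $\theta$ over the main slots, modified by the following probes. Each main slot $t$ is independently \emph{marked} with probability $1/H$. A mark carries a uniformly drawn channel $i$ and a uniformly drawn power of two $k$ with $1\le k\le H/2$. Channel $i$ is then sensed in slots $t$ and $t+k$, in place of one of the planned channels if necessary. In case of conflict, a slot's own mark has priority, and then the earliest mark. Probes after the end of the episode are omitted.

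Let $P^\sigma_\theta$ be the law of the marks and observations in the main slots. Write $\h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, and $\h^2(b,b')$ for Bernoulli laws.

\subsection{The Algorithm}

Let $\mathcal L(\theta)$ be the product of the conditional probabilities, under $\theta$, of the observations made in all past main slots. After each sweep, form the confidence region
\[
\mathcal C=\Big\{\theta\in\Theta_n:\ \mathcal L(\theta)\ge\frac{\max_{\Theta_n}\mathcal L}{n|\Theta_n|}\Big\}.
\]
Choose $\theta,\theta'\in\mathcal C$ maximizing $\h^2(P^{\sigma_\theta}_\theta,P^{\sigma_\theta}_{\theta'})$, and follow $\sigma_\theta$ in the main slots.

Thus the algorithm uses a policy that is compatible with the confidence region, as the tiling algorithm does in a frontier zone. Among these policies it takes the one whose outcome is least certain. It is a finite procedure, but we do not claim that it is computationally efficient.

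\subsection{Performance Analysis}

\begin{theorem}\label{th:up}
There are absolute constants $C,c$ such that, for all $n\ge2$, all $M\le N$, all bandwidths and penalties, all initial states and all $\theta\in[0,1]^{2N}$, the algorithm satisfies
\[
R_n(\theta)\le C(N\log n)^c\,n^{4/7}.
\]
\end{theorem}

We write $\lesssim$ for inequalities that hold up to a factor $C(N\log n)^c$, and $\asymp$ for equality up to absolute constants. Appendix~\ref{app:up} deduces the theorem from the next proposition, which is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
Let $\theta,\theta'\in\Theta_n$, and fix the outcome of the sweep. Suppose that $\h^2(P^\sigma_\theta,P^\sigma_{\theta'})\le\epsilon$ for both $\sigma=\sigma_\theta$ and $\sigma=\sigma_{\theta'}$. Then, under $\theta'$, the expected reward of $\sigma_\theta$ in the main slots falls short of the optimum by $\lesssim1+H^{4/3}\epsilon$.
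\end{proposition}

The values of $\epsilon$ in successive episodes sum to $\lesssim1$ in expectation. The regret is therefore $\lesssim n/H+H^{4/3}$, which explains the choice of $H$. The value of a single policy may change by $H\sqrt\epsilon$ between $\theta$ and $\theta'$. The proposition holds because most of this change is shared by all good policies.

\section{A Hard System of Eight Channels}\label{sec:hard}

\begin{theorem}\label{th:low}
Let $N=8$ and $M=2$. There is $c>0$ with the following property. For every large $n$, there are bandwidths, penalties, an initial state and three parameters $\theta_0,\theta_+,\theta_-$ such that every algorithm has
\[
\max_{\theta\in\{\theta_0,\theta_+,\theta_-\}}R_n(\theta)\ge c\,\frac{n^{4/7}}{\log^2n}.
\]
The three parameters differ in one channel only.
\end{theorem}

Moving the transition probabilities by $n^{-2}$ changes the regret by $O(1)$. The bound therefore also holds for channels whose transition probabilities are all positive.

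\subsection{The Channels}

Put
\[
\ell=\lceil n^{1/7}\log^2n\rceil,\qquad\gamma=\ell^{-2},\qquad w=\ell/\log^3n,\qquad\eta=n^{-3/7}/\log^2n .
\]
The system $\theta_0$ is as follows.
\begin{center}
\begin{tabular}{lcccc}
channel&$\alpha$&$\beta$&$r(0)$&$r(1)$\\\hline
$U$&$1-\gamma/2$&$\gamma/2$&$0$&$1/4$\\
gate $G$&$1-1/w$&$0$&$-L'$&$L'$\\
three clocks&$1$&$0$&$-L'$&$e,\ 1,\ 1/2$\\
$J$&$1/10$&$0$&$j-10L$&$j+90L$\\
pair $Q_1,Q_2$&$0.99(1-\zeta)$&$0.99+0.01\zeta$&$-1-9900/\zeta$&$-1+100/\zeta$
\end{tabular}
\end{center}
The constants $1/\zeta$, $L$, $L'$ are taken large, in this order. The rewards $j\approx107.75$ and $e\approx215$ are specified in Appendix~\ref{app:low}. Dividing all rewards by a constant brings them into the range of Section~\ref{sec:model}. The clock with reward $e$ starts in state $1$, and all other channels start in state $0$. To obtain $\theta_\pm$, add $\pm(2-\gamma)\eta$ to both $\alpha$ and $\beta$ for $U$. This keeps $\rho$ fixed and gives $\nu=1/2\pm\eta$.

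\subsection{Why Learning Is Slow}

Channel $U$ is worth using only in even slots, during periods of length about $w$ that are determined by the gate. The rewards are tuned so that $\theta_0$ lies on the frontier between two policy zones. One policy keeps track of $J$ and senses $U$ in even slots. The other abandons $J$ while $U$ is out of phase, and monitors $U$ in odd slots. Passing from $\theta_0$ to $\theta_\pm$ breaks the tie by an amount of order $n\eta$.

An odd gap of length $k\le1/\gamma$ gives information of order $\eta^2/(k\gamma)$ about the sign, and even gaps give almost none. Since it is expensive to pick up $J$ again, the user cannot alternate freely between the two policies. Only about $n\gamma$ odd gaps are free, and the gate makes them long. Any other odd gap has a constant cost, and about $\gamma/\eta^2$ of them are needed. Both $n\eta$ and $\gamma/\eta^2$ equal $n^{4/7}$ up to logarithms.

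\section{Conclusion}

The worst-case cost of learning to access two-state channels is $n^{4/7}$, up to logarithmic factors in $n$ and polynomial factors in $N$. The upper bound covers the general $N$ channel model of \cite{FCG} without any irreducibility assumption. The lower bound uses two sensed channels and unequal penalties. We do not know whether the exponent is smaller when $M=1$ or when all penalties are equal.

\appendix

\section{Appendix: Proof of Theorem~\ref{th:up}}\label{app:up}

Here and in Appendix~\ref{app:prop}, we may assume that $H$ exceeds any fixed factor $C(N\log n)^c$, since otherwise the claims are trivial. Rounding the true parameter $\theta^*$ to $\Theta_n$ changes the law of the trajectories by at most $N/n$ in total variation. So we may also assume that $\theta^*\in\Theta_n$. We will use the elementary relations
\begin{equation}\label{eq:bern}
\h^2(b,b')\asymp\frac{(b-b')^2}{v(\frac{b+b'}2)},\qquad|b-b'|\lesssim\h(b,b')\sqrt{v(b)}+\h^2(b,b'),
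\end{equation}
where $v(b)=b(1-b)$.

\begin{lemma}\label{lem:hel}
Let $P,P'$ be laws of a finite sequence of bits. Let $\h_j^2$ be the squared distance between their conditional laws at step $j$, and $\Sigma=\sum_j\h_j^2$. Then $\h^2(P,P')\asymp\E_P\min(1,\Sigma)$.
\end{lemma}

\begin{proof}
Let $\Pi=\prod_j(1-\h_j^2/2)$. Since $\sqrt{PP'}/\Pi$ is a probability, $\h^2=2\sum\sqrt{PP'}(1/\Pi-1)$. From $1/\Pi-1\ge\Sigma/2$ and $P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$ we get $\E_P\min(1,\Sigma)\le3\h^2$.

Conversely, stop just before the running sum exceeds $1$, and mark stopped quantities with a tilde. Then $1/\tilde\Pi-1\le\tilde\Sigma\le1$, so $\tilde\h^2\le2\E_P\tilde\Sigma+2\tilde\h(\E_P\tilde\Sigma)^{1/2}$. Hence $\tilde\h^2\le8\E_P\tilde\Sigma$. Finally,
$\h^2\le\tilde\h^2+(P+P')(\Sigma>1)\le3\tilde\h^2+3P(\Sigma>1)$.
\end{proof}

\begin{lemma}\label{lem:feat}
There are vectors $\psi(i,a,y)$ and $\vartheta(\theta)$, of dimension $\lesssim1$, with $\|\psi\|\lesssim1$ and $\|\vartheta\|\lesssim n$, such that for all $\theta\in\Theta_n$, $i$, $y$ and $a\le n$,
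\[
\h^2\big(b_{\theta,i}(a,y),b_{\theta^*,i}(a,y)\big)+n^{-10}\asymp\langle\psi(i,a,y),\vartheta(\theta)\rangle^2+n^{-10}.
\]
\end{lemma}

\begin{proof}
Fix $i$, $y$ and the parity of $a$. Split the ages into $O(\log^2n)$ groups of the form $[A,A+A/\log n]$. Along a parity class, each of $b$ and $1-b$ has the form $c_1+c_2\exp(-sa)$ and is at least $1/(2n^2)$.

If $sA\ge12\log n$, this function is constant on the group up to $n^{-11}$. Otherwise $s(a-A)\le12$. The function is then within $n^{-11}$ of its Taylor polynomial of degree $O(\log n)$ in $(a-A)\log n/A$, whose coefficients are bounded.

The function also varies by a bounded factor on the group. This is clear if $c_2\ge0$. If $c_2<0$, it holds because the function is increasing, concave, and nonnegative at age $0$ or $1$. So the denominator in \eqref{eq:bern} can be frozen on each group. Take for $\psi$ the monomials of the relevant group, padded with zeros.
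\end{proof}

Let $\Pi(\theta)$ be the product in the proof of Lemma~\ref{lem:hel}, for $\theta$ and $\theta^*$, over the past main slots. Both $\mathcal L(\theta)/\mathcal L(\theta^*)$ and $\sqrt{\mathcal L(\theta)/\mathcal L(\theta^*)}/\Pi(\theta)$ are martingales of mean one. With probability at least $1-2/n$, they stay below $n|\Theta_n|$ for all $\theta$. On this event $\theta^*\in\mathcal C$ in every episode, and $\log(1/\Pi(\theta))\lesssim1$ for all $\theta\in\mathcal C$. The complementary event contributes $O(M)$ to the regret.

Let $\Lambda_e$ be $n^{-4}I$ plus the sum of $\psi\psi^\top$ over the observations in the main slots before episode $e$. By Lemma~\ref{lem:feat}, $\vartheta(\theta)^\top\Lambda_e\vartheta(\theta)\lesssim1$ on $\mathcal C$. Let $\epsilon_e$ be the maximum computed by the algorithm. The triangle inequality through $\theta^*$, Lemma~\ref{lem:hel} and the Cauchy--Schwarz inequality give
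\[
\epsilon_e\lesssim n^{-5}+\E\Big[\min\Big(1,\sum\psi^\top\Lambda_e^{-1}\psi\Big)\Bigm|\text{past}\Big],
\]
where the sum is over episode $e$. The minimum is at most $2\log(\det\Lambda_{e+1}/\det\Lambda_e)$. Hence these bounds have expected sum $\lesssim1$.

Reveal the state of all channels to the benchmark policy in the first main slot of each episode. By Lemma~\ref{lem:voi} below, its expected reward in the main slots exceeds the optimum given the sweep by $O(N^2)$ at most. Proposition~\ref{prop} applies with $\theta'=\theta^*$ and $\epsilon=\epsilon_e$. Adding the sweeps and the last incomplete episode, we obtain $R_n\lesssim n/H+H^{4/3}+H\lesssim n^{4/7}$.\qed

\section{Appendix: Proof of Proposition~\ref{prop}}\label{app:prop}

Number the main slots $1,\dots,H$. Unprimed quantities refer to $\theta$, primed ones to $\theta'$, and $\delta\rho=\rho'-\rho$, and similarly for other parameters. The policy $\sigma$ is $\sigma_\theta$ or $\sigma_{\theta'}$. Its marks are drawn in advance and belong to every $\sigma$-field below. The first gap of a channel starts in the sweep, and the last one is cut at $H$.

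We may assume that $\epsilon\ge H^{-4/3}$. A quantity is \emph{negligible} if it is $\lesssim H^{4/3}\epsilon$. In particular, $1$ and $H^{2/3}\sqrt\epsilon$ are negligible. Put $\kappa=H^{-2/3}$.

\subsection{The value of information is bounded}

Let $V_t(b)$ be the optimal expected reward in slots $t,\dots,H$ under $\theta$, given the beliefs $b\in[0,1]^N$ about $X_t$. It is convex in each coordinate, being a maximum of multilinear functions. Backward induction gives
\begin{equation}\label{eq:lip}
|V_t(b)-V_t(\tilde b)|\le\sum_i|b(i)-\tilde b(i)|/\gamma(i).
\end{equation}
Indeed, a slope bound $s$ at time $t+1$ gives the bound $1+|\rho|s$ at time $t$, whether or not the channel is sensed. Let $W_t$ be the multilinear function that agrees with $V_t$ on $\{0,1\}^N$, and let $I_t=W_t-V_t$.

\begin{lemma}\label{lem:voi}
$0\le I_t\le6N^2$.
\end{lemma}

\begin{proof}
The lower bound is convexity. The upper bound is trivial if fewer than $2N$ slots remain. Otherwise, sense every channel during the next $2N$ slots, and let $b^+$ be the resulting beliefs. In each slot, a channel departs from its constant or alternating pattern with probability at most $\gamma$. Since $2N$ is even, $\E|b^+(i)-X_t(i)|\le2N\gamma(i)$. By \eqref{eq:lip},
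\[
V_t(b)\ge\E V_{t+2N}(X_t)-4N^2\ge W_t(b)-6N^2.\qedhere
\]
\end{proof}

Define $g_t(x)=W_t(x)-\E[W_{t+1}(X_{t+1})\mid X_t=x]$, and extend it multilinearly. Let $r(b,A)$ be the expected reward of action $A$, and $b^+$ the next beliefs. The \emph{loss} of $A$ is $\Delta_t(b,A)=V_t(b)-r(b,A)-\E V_{t+1}(b^+)\ge0$. Since $\E W_{t+1}(b^+)=W_t(b)-g_t(b)$ for every action,
\begin{equation}\label{eq:id}
r(b,A)=g_t(b)-\Delta_t(b,A)-I_t(b)+\E I_{t+1}(b^+).
\end{equation}
Taking an optimal action shows that $|g_t|\lesssim1$, and then $\Delta_t\lesssim1$. Let $\Delta_t$ also denote the loss of $\sigma$ in slot $t$, and let $D=\E\sum_t\Delta_t$.

\subsection{Reduction to one channel}

For a given channel, let
\[
m_x=\frac2H\sum_{t\le H/2}\P(X_t=x),\qquad m=\min(m_0,m_1),\qquad\tau=\min(H,1/\gamma).
\]
The probes give two estimates:
\begin{gather}
(\E+\E')\sum_t\h^2(b_t,b'_t)\lesssim H\epsilon,\label{eq:d1}\\
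m_x\,\h^2\big(b(k,x),b'(k,x)\big)\lesssim\epsilon\quad\text{for every power of two }k\le H/2.\label{eq:d2}
\end{gather}
For \eqref{eq:d1}, slot $t$ carries a mark for this channel with probability $1/(NH)$, independently of $(b_t,b'_t)$. There are $O(\log n)$ marks, except with probability $n^{-3}$. By Lemma~\ref{lem:hel}, the sum over the slots marked for this channel has expectation $\lesssim\epsilon$. For \eqref{eq:d2}, restrict to the event that there is exactly one mark, which has probability at least $1/3$. Keep only the two probed states, and apply Lemma~\ref{lem:hel} to them.

For channel $i$, put
\[
d_t=b'_t(i)-b_t(i),\qquad c_t=\partial_ig_t(b_t),\qquad Z_i=\sum_td_tc_t .
\]
Note that $c_t$ is the conditional expectation, given the past observations, of $\hat c_t=\partial_ig_t(X_t)$. The latter depends only on the other channels.

\begin{lemma}\label{lem:one}
For each $i$ there is a number $z_i$, the same for both policies, such that $|\E Z_i-z_i|\le D/(4N)$ plus a negligible term.
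\end{lemma}

We first deduce the proposition. Sum \eqref{eq:id} along the beliefs $b_t$, and take expectations under $\theta'$. In slot $t$, using the wrong law for the observations causes an error $\lesssim\sum_{i\in A_t}|d_t(i)|$. The sum of these errors is $\lesssim\min(H,\sqrt{H\Sigma})$, with $\Sigma$ as in Lemma~\ref{lem:hel}. Its expectation is negligible.

By multilinearity, $g_t(b_t)$ differs from $g_t(b'_t)-\sum_id_t(i)c_t(i)$ by $\lesssim\sum_id_t(i)^2$. The total is negligible by \eqref{eq:d1}. Also $\E'g_t(b'_t)=\E'g_t(X_t)$. Up to a negligible term, therefore,
\[
\E'\sum_tr_t=\E'\sum_tg_t(X_t)-\E'\sum_t\Delta_t-\sum_i\E'Z_i .
\]
For any function $Y$ of the history, $|\E'Y-\E Y|^2\le2\epsilon(\E+\E')Y^2$. With \eqref{eq:d1}, this shows that $\E'Z_i-\E Z_i$ is negligible. Since $0\le\sum\Delta_t\lesssim H$, it also shows that $|\E'\sum\Delta_t-D|\le D/2$ plus a negligible term.

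So there is a number $z$, common to both policies, such that $\E'\sum r_t\in[z-2D,z]$ up to a negligible term. At most two slots are probed on average. Hence $D\lesssim1$ for $\sigma_\theta$, and $\sigma_{\theta'}$ is optimal under $\theta'$ up to $\lesssim1$. The proposition follows.

\medskip
It remains to prove Lemma~\ref{lem:one}. Fix the channel and drop its index. By \eqref{eq:d1}, $\E|Z|\lesssim H\sqrt\epsilon$, which is negligible if $\epsilon\gtrsim\kappa$. We may thus assume that $\epsilon/\kappa$ is smaller than the inverse of any fixed factor $C(N\log n)^c$. A term $\lesssim D\sqrt{\epsilon/\kappa}$ is then absorbed by $D/(4N)$.

As a function of $t$, $\P(X_t=x)$ is decreasing, or increasing and concave, or oscillates with decreasing amplitude. In each case it is $O(m_x)$ for $t>H/2$. Hence $\sum_t\P(X_t=x)\lesssim Hm_x$ and $\E\sum_tv(b_t)\lesssim Hm$. If $m\le\kappa$, then \eqref{eq:bern} and \eqref{eq:d1} give $\E|Z|\lesssim H\sqrt{\kappa\epsilon}$, which is negligible. From now on $m>\kappa$.

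By \eqref{eq:d2}, $|\rho'^k-\rho^k|\lesssim\sqrt{\epsilon/m}$ for powers of two $k\le H/2$. If $\tau>8$, the case $k=1$ shows that $\rho$ and $\rho'$ have the same sign, and we next take $k\in(\tau/4,\tau/2]$. If $\tau\le8$, we use $k=1$ alone. In both cases
\begin{equation}\label{eq:rho}
\tau|\delta\rho|\lesssim\sqrt{\epsilon/m},\qquad\tau'\asymp\tau,\qquad|\delta\alpha|+|\delta\beta|\lesssim1/\tau .
\end{equation}

Let $\Sigma_d$ and $\Sigma_v$ be the sums of $|d_t|$ and $v(b_t)$ over the slots where the channel is sensed. Let $\hat b_t$ be the belief about $X_t$ after slot $t$. We have $\Var\hat b_t=\rho^2\Var\hat b_{t-1}+\E[v(b_t)\1\{\text{sensed at }t\}]$ and $\Var\hat b_t\le\Var X_t$. Summing gives $\E\Sigma_v\lesssim Hm/\tau$. On $\{\Sigma\le1\}$, \eqref{eq:bern} gives $\Sigma_d\lesssim\sqrt{\Sigma\Sigma_v}+\Sigma$. The complement has probability $\lesssim\epsilon$, and $\Sigma_d\lesssim H/\tau$ always, by \eqref{eq:rho}. Thus
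\begin{equation}\label{eq:sd}
\E\Sigma_d\lesssim\sqrt{\epsilon Hm/\tau}+\epsilon H/\tau .
\end{equation}

\subsection{Channels with small fluctuations}

Suppose that $m\tau\le C_1H^{1/3}$, where $C_1\ge4$ is a large absolute constant. We have
\begin{equation}\label{eq:rec}
d_{t+1}=\rho'd_t-\rho'd_t\1\{\text{sensed at }t\}+\delta\alpha\,(1-\hat b_t)+\delta\beta\,\hat b_t .
\end{equation}
Unroll this recursion in $\E Z=\E\sum_td_t\hat c_t$. The channels are independent given the observations, so $\E[\hat b_s\hat c_t]=\E[X_s\hat c_t]$ for $s<t$. Only the terms containing the indicator depend on the policy. They contribute $\lesssim\tau\E\Sigma_d$, which is negligible by \eqref{eq:sd}.

In the remaining cases $m\tau>C_1H^{1/3}$. Then $H\sqrt{\epsilon/m}/\tau$ is negligible, and so is $H|\delta\rho|$.

\subsection{A perturbation bound}

\begin{lemma}\label{lem:pert}
Let $u_t$ be a function of the age and the last observation, with $|u_t|\le\xi v(b_t)$. Put $u_t^-=\rho u_{t-1}$, except that $u^-_t=0$ if $t=1$ or if the channel is sensed at $t-1$. Then
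\[
\Big|\E\sum_tu_tc_t\Big|\lesssim\xi D+\E\sum_t\frac{|u_t-u_t^-|}{v(b_t)}+\E\sum_{t\ \rm sensed}|u_t| .
\]
\end{lemma}

\begin{proof}
By scaling, take $\xi=1/2$. Write $b-u$ for a shift of the coordinate under study. Subtract the instances of \eqref{eq:id} at $b_t$ and at $b_t-u_t$, with the same action, and discard the loss at the second point. This gives
\[
u_tc_t\le\Delta_t+I_t(b_t)-I_t(b_t-u_t)-\E\big[I_{t+1}(b_{t+1})-I_{t+1}(b_{t+1}-u^-_{t+1})\mid\text{past}\big],
\]
with an additional error $\lesssim|u_t|$ if the channel is sensed. After summation, the terms $I_t(b_t-u_t^-)-I_t(b_t-u_t)$ remain.

The concavity and symmetry of $v$ give $v(b_t)\ge|\rho|v(b_{t-1})$ within a gap. So both shifts are at most $v(b_t)/2$. Since $I_t$ is concave and bounded in this coordinate, its slope in that range is $\lesssim1/v(b_t)$. Apply the same argument to $-u$.
\end{proof}

We use the following consequence. Suppose that $u$ vanishes on the gaps that start from one of the two states. On the other gaps, suppose that for some $q\in(0,1)$ and $\xi_1\ge0$, as a function of the age,
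\begin{equation}\label{eq:hyp}
\begin{aligned}
&|u(a)|\lesssim\xi\sqrt q&&\text{for }a<q^{-1/2},\\
&|u(a)|\lesssim\xi v(a),\quad|u(a+1)-\rho u(a)|\lesssim(\xi/a+\xi_1)v(a+1)&&\text{for }a\ge q^{-1/2}.
\end{aligned}
\end{equation}
Here $v(a)$ stands for $v(b(a,y))$. Bound the ages below $q^{-1/2}$ directly, and apply the lemma to the others. If $k$ runs over the lengths of these gaps,
\begin{equation}\label{eq:prof}
\Big|\E\sum_tu_tc_t\Big|\lesssim\xi D+H\xi_1+\xi\,\E\sum_{\rm gaps}\min(1,k\sqrt q).
\end{equation}

\subsection{Slow channels with positive correlation}

Let $\rho>0$, $q_0=\alpha$, $q_1=1-\beta$ and $\phi(a)=\sum_{l<a}\rho^l$. The transition probabilities are
\begin{equation}\label{eq:Pa}
P^a(y,x)=q_{1-x}\phi(a)+\rho^a\1\{y=x\}.
\end{equation}
By \eqref{eq:rho}, $\phi'(a)\asymp\phi(a)\asymp\min(a,\tau)$ at all ages that occur. Also $|\phi'(a)-\phi(a)|\le a^2|\delta\rho|$. For $k\le\tau$ it follows that
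\begin{equation}\label{eq:q}
k|\delta q_x|\lesssim|b'(k,x)-b(k,x)|+q_xk^2|\delta\rho| .
\end{equation}
Put $F_x=m_xq_x\tau$. By \eqref{eq:Pa}, $q_x\tau\lesssim m_{1-x}$, so $F_x\lesssim m$. Combining \eqref{eq:q} at a power of two $k\asymp\tau$ with \eqref{eq:bern}, \eqref{eq:d2} and \eqref{eq:rho} gives
\begin{equation}\label{eq:flux}
m_x\tau|\delta q_x|\lesssim\sqrt{F_x\epsilon}+\epsilon .
\end{equation}

By \eqref{eq:rec}, $d$ is the sum over $x\in\{0,1\}$ of
\[
u(a,y)=(-1)^x\delta q_x\sum_{l<a}\rho'^{\,a-1-l}P^l(y,x).
\]
We take $z=0$ and treat the two terms separately. If $F_x\le\kappa$, then $\E\sum|u_t|\lesssim1+Hm_x\tau|\delta q_x|$, which is negligible.

Let $F_x>\kappa$, and put $\xi=|\delta q_x|/q_x\lesssim\sqrt{\epsilon/F_x}$. Then $\xi H\gamma$ is negligible. This is immediate if $\gamma\le\kappa$. If $\gamma>\kappa$, then $m>4\tau/H$, while each $m_y$ exceeds the stationary probability $q_{1-y}\tau$ by at most $2\tau/H$. Hence $F_x\ge m_0m_1/2\gtrsim m$, and $\xi H\gamma\lesssim H\sqrt{\epsilon/m}/\tau$.

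Next, $|u(a,y)|\lesssim\xi v(a)$. Indeed, $|u|\lesssim\xi q_x\phi(a)\le\xi P^a(y,1-x)$. Moreover, \eqref{eq:Pa} gives
\[
|u|\lesssim\xi q_{1-x}\phi(a)+\xi\gamma a\max(\rho,\rho')^{a-1}\1\{y=x\}\lesssim\xi P^a(y,x).
\]
For the last step, $\gamma a\max(\rho,\rho')^{a-1}$ is $\lesssim\rho^a$ if $\gamma a\le10\log n$, and is at most $n^{-3}\le q_{1-x}$ otherwise. It follows that
\[
\frac{|u(a+1,y)-\rho u(a,y)|}{v(a+1)}\lesssim|\delta\rho|+\frac{\xi q_x}{P^{a+1}(y,1-x)}\lesssim|\delta\rho|+\xi\gamma+\frac\xi a\1\{y=x\}.
\]
On gaps from $1-x$, Lemma~\ref{lem:pert} now gives $\xi D$ plus a negligible term. On gaps from $x$, apply \eqref{eq:prof} with $q=q_x$. There are $O(1+H\gamma)$ gaps that are incomplete or longer than $\tau$, and their contribution is negligible. For any other gap, of length $k$ and ending at $t$, \eqref{eq:q} and \eqref{eq:bern} give $\xi\lesssim\h(b_t,b'_t)/\sqrt{kq_x}+k|\delta\rho|$. Hence
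\[
\xi\min(1,k\sqrt{q_x})\lesssim\sqrt k\,\h(b_t,b'_t)+k|\delta\rho| .
\]
The sum of these terms is $\lesssim\min(H,\sqrt{H\Sigma})+H|\delta\rho|$, and has negligible expectation.

\subsection{Slow channels with negative correlation}

Let $\rho<0$. Here $m\asymp1$ and $v(a)\lesssim\min(1,a\gamma)$, with $v(a)\asymp\min(1,a\gamma)$ for $a\ge2$. Put $\chi=|\delta\nu|$. Applying \eqref{eq:d2} with $k=1$ and with $k\asymp\tau$ gives
\[
\chi\lesssim\sqrt{\gamma\epsilon}+\epsilon,\qquad\tau|\delta\rho|\lesssim\sqrt{\gamma\tau\epsilon}+\epsilon .
\]
Write $d=d^\nu+d^\rho$, where
\[
d^\nu=\delta\nu\,(1-\rho^a),\qquad d^\rho=(\rho'^a-\rho^a)(y-\nu').
\]
Let $\Gamma$ be the sum of $\min(1,k\sqrt\gamma)$ over all gaps, so that $\Gamma\lesssim H\sqrt\gamma$.

If $\gamma\tau\le\kappa$, then $H\max|d^\rho|$ is negligible. Otherwise $d^\rho$ satisfies \eqref{eq:hyp} with $q=\gamma$, $\xi=|\delta\rho|/\gamma\lesssim\sqrt{\epsilon/(\gamma\tau)}$ and $\xi_1=|\delta\rho|$, and it remains to bound $\xi\E\Gamma$. If $\gamma\le\kappa$, both $\xi\Gamma$ (when needed) and $H\chi$ are negligible, and we are done.

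So let $\gamma>\kappa$. Put $\ell=\lceil\gamma^{-1/2}\rceil$ and $K=\lceil H^{1/3}\rceil$. Then
\[
\tau=1/\gamma,\qquad\ell\le K\le2/(C_1\gamma),\qquad\chi\ell\lesssim\sqrt\epsilon .
\]
Both $K\E\Sigma_d$ and $\chi\ell H\gamma$ are negligible.

Let $\cO$ be the number of completed odd gaps. We claim that $\chi\ell\,\E\cO$ is negligible. On the odd gaps that start from one of the two states, $d^\nu$ and $d^\rho$ have the same sign, so $|d|\ge\chi$. Between the starts of two odd gaps from the other state, there is either an odd gap of the first kind or a \emph{slip}, that is, a time with $X_{t+1}=X_t$. Hence $\chi\E\cO\lesssim\E\Sigma_d+\chi H\gamma$, which proves the claim.

For a completed gap of length $k\le\tau$,
\[
k|\delta\rho|\asymp|d^\rho|\le|d|+\chi k\gamma+2\chi\1\{k\text{ odd}\}.
\]
There are $O(H\gamma)$ other gaps. Thus $\xi\Gamma\lesssim H|\delta\rho|+\ell(\Sigma_d+\chi H\gamma+\chi\cO)$, which settles $d^\rho$.

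We turn to $d^\nu$, and may assume that $\chi\ge1/H$. The term $\delta\nu\,\E\sum c_t$ does not depend on the policy. It remains to study $\delta\nu\,\E\sum\rho^{a_t}c_t$, where $a_t$ is the age.

\emph{First case: $\chi\le4K|\delta\rho|$.} Apply \eqref{eq:prof} to $u=\delta\nu\rho^a$, with $q=\gamma$, $\xi=\chi\ell$ and $\xi_1=0$. If $C_1$ is large enough, every completed even gap of length $k\le\tau$ has $|d|\ge|d^\rho|/2\gtrsim k\chi/K$. Therefore $\chi\ell\Gamma\lesssim K\Sigma_d+\chi\ell(\cO+H\gamma)$, which has negligible expectation.

\emph{Second case: $\chi>4K|\delta\rho|$.} Let $\cO_K$ count the completed odd gaps of length at most $2K$. Each has $|d|\ge\chi/2$, and hence $\h^2\gtrsim\chi^2/(K\gamma)$. So $\chi\cO_K/\gamma\lesssim KH\Sigma$. We also always have $\chi\cO_K/\gamma\lesssim H$. By Lemma~\ref{lem:hel}, $\chi\E\cO_K/\gamma$ is negligible.

Applying \eqref{eq:prof} to $\delta\nu(\rho^a-(-1)^a)$, with $q=\gamma$, $\xi=\chi$ and $\xi_1=\chi\gamma$, lets us replace $\rho^a$ by $(-1)^a$. Since $\chi/(K\gamma)\lesssim\sqrt\epsilon$ and $\chi H/(\ell K\gamma)\lesssim H^{2/3}\sqrt\epsilon$, the next lemma completes the proof of Lemma~\ref{lem:one}.

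\begin{lemma}
There is a number $T^*$, independent of the policy, such that
\[
\Big|\E\sum_t(-1)^{a_t}c_t-T^*\Big|\lesssim K+\ell\,\E\cO+\frac{\E\cO_K}\gamma+\frac{D+H/\ell}{K\gamma}.
\]
\end{lemma}

\begin{proof}
Discard $O(K)$ slots, and divide the rest into consecutive blocks $[s,s+\ell)$ with $s>K$. Let $\mathcal F_s$ be generated by all channel states up to time $s$. Define
\[
Y_s=\E\Big[\sum_{t=s}^{s+\ell-1}(-1)^{t-s}\hat c_t\Bigm|\mathcal F_s\Big],\qquad T^*=\sum_s\E|Y_s|,\qquad\mathcal W_s=\{(-1)^{a_s}Y_s<0\}.
\]
The variable $Y_s$ depends only on the other channels. Unless an odd gap ends in the block, $(-1)^{a_t}=(-1)^{a_s+t-s}$ throughout it. Up to $\lesssim K+\ell\E\cO$, the difference to be bounded is thus $2\sum_s\E[|Y_s|\1_{\mathcal W_s}]$.

Let $\Lambda_s=6N^2+\E[\sum_{\rm block}(g_t(X_t)-r_t)\mid\mathcal F_s]$. By \eqref{eq:id}, this is nonnegative for every policy and every state at time $s$, and $\sum_s\E\Lambda_s\lesssim D+H/\ell$.

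Let $\mathcal E_s$ be the event that $X_s=\1\{Y_s>0\}$. Replay the actions of the block in a system where our channel is replaced by an independent copy started from $1-X_s$. These actions form a legitimate randomized policy there, so the analogue of $\Lambda_s$ is nonnegative. On $\mathcal E_s$, the replacement lowers the expected sum of the $g_t$ by $|Y_s|$, up to an error $\lesssim\gamma\ell^2\lesssim1$. It lowers the reward only when the real channel is sensed in state $1$. On $\mathcal E_s\cap\mathcal W_s$, this requires a slip or the end of an odd gap in the block. A slip occurs with probability at most $\gamma\ell$. Hence, on $\mathcal E_s\cap\mathcal W_s$,
\begin{equation}\label{eq:block}
|Y_s|\lesssim1+\Lambda_s+\ell\,\P(\text{an odd gap ends in the block}\mid\mathcal F_s).
\end{equation}

To remove the restriction to $\mathcal E_s$, let $\mathcal G_s$ be generated by our channel up to time $s-K$ and by the entire paths of the others. Put $\omega_s=\1_{\mathcal E_s}/\P(\mathcal E_s\mid\mathcal G_s)$. This weight is $\mathcal F_s$-measurable, is $\lesssim1/(K\gamma)$, and has conditional mean one given $\mathcal G_s$.

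The first sensing time after $s-K$ is $\mathcal G_s$-measurable. Let $\mathcal A_s\in\mathcal G_s$ be the event that it lies in the block and ends an odd gap. Let $\mathcal B_s$ be the event that an odd gap lies entirely in $(s-K,s+\ell)$. Outside $\mathcal B_s$, the event $\mathcal W_s$ coincides with an event of $\mathcal G_s$, and an odd gap ends in the block only on $\mathcal A_s$. Using $|Y_s|\lesssim\ell$ and then \eqref{eq:block},
\[
\E[|Y_s|\1_{\mathcal W_s}]\lesssim\E[\omega_s|Y_s|\1_{\mathcal W_s}]+\frac{\ell\,\P(\mathcal B_s)}{K\gamma}\lesssim\ell\,\P(\mathcal A_s)+\frac{1+\E\Lambda_s+\ell\,\P(\mathcal B_s)}{K\gamma}.
\]
Finally, $\sum_s\P(\mathcal A_s)\le\E\cO$ and $\ell\sum_s\P(\mathcal B_s)\lesssim K\E\cO_K$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{th:low}}\label{app:low}

We use the notation of Section~\ref{sec:hard}. Expectations are under $\theta_0$ unless stated otherwise. Up to the end of Section~\ref{sec:tune}, the constants $c,C$ do not depend on $\zeta,L,L'$.

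\subsection{The reduced problem}

Reveal $G_{t-1}$ to the user before slot $t$. This can only help the algorithm. Slot $t$ is a \emph{gate slot} if $G_{t-1}=0$, and is \emph{free} otherwise. Both neighbors of a free slot are gate slots.

Call $U,J,Q_1,Q_2$ the \emph{hidden} channels. Sensing any other channel gives no information. An action is thus a set of at most two hidden channels, completed by the best other channels. The rewards given up for hidden channels are as follows.
\begin{center}
\begin{tabular}{lcccc}
slot&even gate&odd free&odd gate&even free\\\hline
mode&closed&closed&open&open\\
first hidden channel replaces&$e$&$1/2$&$1$&$-L'$\\
second one replaces&$L'(1-2/w)$&$1$&$L'(1-2/w)$&$e$\\
$P_t$&$e$&$1/2$&$1$&$U_t/4$
\end{tabular}
\end{center}
The table also defines the \emph{mode} and the process $P_t$. The mode changes with probability $1/w$ after each gate slot. We subtract from $r_t$ the reward that a second hidden channel would replace. This does not affect the regret.

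The \emph{phase} of $U$ is $U_t$ in even slots and $1-U_t$ in odd slots. It flips with probability $\gamma/2$ per slot. Let $p$ be the belief that the phase is $1$. Put $a_0=\ell\lceil\log^2n\rceil$ and $p_0=\gamma a_0$, so that $wp_0\to0$. If $U$ has age at most $a_0$, then $\min(p,1-p)\le p_0$.

The user \emph{holds} $J$ if $J_{t-1}$ is known. Otherwise $J$ is \emph{dropped}. A held slot is \emph{due} if $J_{t-1}=0$, and is a \emph{rest} slot otherwise. A rest slot is followed by a due slot. Sensing $J$ in a due slot pays $j$ on average, and not sensing it there drops it. Sensing a dropped $J$ restores the hold. This pays between $j-L$ and $j-0.9L$ on average, since the belief then lies in $[0.09,0.091]$.

A channel of the pair that was seen idle in the previous slot has a \emph{ticket}, and pays $99$ on average. One that was not sensed in the previous slot pays $-1+O(\zeta)$. Consider the auxiliary problem of sensing exactly one channel of the pair in each slot. By \eqref{eq:lip} and a vanishing discount, its optimality equation has a solution $(g,f)$. Substitution gives $g=98+O(\zeta)$ and, with a suitable normalization, $f=1+O(\zeta)$ plus the larger of the two expected rewards. Set
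\[
j_0=\frac{11g-1/2}{10},\qquad e=2j_0-\frac12,\qquad j=j_0+\mu,\qquad\bar r_t=\frac{10j+P_t}{11},
\]
where $\mu=O(1/w)$ will be chosen below. The \emph{excess} over an interval is the expected sum of $r_t-\bar r_t$. Intervals are delimited by stopping times, and $T$ denotes their mean length.

We use two simple policies. Policy $\pi_h$ senses $J$ in due slots, senses $U$ in even free rest slots, and senses no other hidden channel. Policy $\pi_d$ solves the auxiliary problem in the open mode, and senses no hidden channel in the closed mode.

For a finite irreducible chain, the Poisson equation shows that a bounded centered function has an expected sum, over any interval, of at most the order of the largest mean hitting time. We use two instances of this. Rest slots form a fraction $1/11$ of the slots of each type, up to $C$ in expectation. If $F$ counts the even free slots, or the odd free slots, then $T\le5\E F+Cw$.

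\begin{lemma}\label{lem:reg}
\emph{(a)} The excess of $\pi_h$ lies in $[-C,C]$. A policy that keeps holding $J$ earns, in expectation, at most the reward of $\pi_h$, plus $C$ if it starts with a ticket, minus $1/4$ for each action that differs from $\pi_h$.

\emph{(b)} A policy that does not sense $J$ has excess at most
\[
C+\frac{CT}w-\frac{10}{11}\mu T-\frac1{44}\E\sum_{\rm even\ free}U_t-\frac12\E\#\{\text{odd free slots where it senses the pair}\}.
\]
The excess of $\pi_d$ is at least this expression with $-C$ in place of $C$.
\end{lemma}

\begin{proof}
The first claim follows from the frequency of rest slots. Call a sensing \emph{dear} if it replaces a reward of at least $e$. While $J$ is kept, one of any two sensings of the pair in consecutive slots is dear. Indeed, the even one can fail to be dear only in a free rest slot. In both neighboring slots $J$ is sensed, and they are gate slots.

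Charge the bonus $100$ of each ticket used to such a dear sensing. Each is charged at most twice, and $e>201$. After this charge, every sensing of the pair loses at least $1/2$ on average relative to $\pi_h$. Every other deviation loses at least $1/4$ directly. This proves (a).

In the closed mode every even sensing is dear. The same argument bounds the reward by that of $\pi_d$, which averages $(e+1/2)/2=j_0$, minus $1/2$ for each sensing of the pair.

In the open mode use $f$ as a potential, redefined as $0$ when both channels were just seen busy. It takes values in $[-C\zeta,100+C\zeta]$. The reward plus the expected change of potential is at most $g$ if one channel of the pair is sensed alone. It is at most $1+C\zeta$ if the pair is not sensed. It is at most $198-e+100+C\zeta<g$ if two hidden channels are sensed. Finally $g=(10j_0+1/2)/11$, and each change of mode costs at most $C$.
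\end{proof}

\subsection{Tuning the system to a frontier}\label{sec:tune}

Kill the process with probability $n^{-2}$ per slot. Let $S(s)$ be the optimal total excess from the information state $s$, and $S_h(s)$ the total excess of $\pi_h$. The function $S_h$ is affine in $p$. The function $S$ is convex in each belief. It obeys \eqref{eq:lip}, with each term multiplied by a constant times the reward range of that channel. The \emph{loss} $\Delta$ of an action is now defined with respect to $S$.

Call a held state \emph{clean} if the pair has stationary beliefs. Let $C_0$ be a large constant.

For $\mu=C_0/w$, we have $S=S_h$ at all clean states. Indeed, by Lemma~\ref{lem:reg}, each drop adds to the excess at most $C$, minus the mean time until restoration or killing divided by $w$, minus $0.9L$ times the probability of restoration. This is negative.

For $\mu=-C_0/w$, the equality fails. Start from $p=0$, follow $\pi_d$ for $T=\lfloor1/(\gamma w)\rfloor$ slots, and then restore the hold. This gains at least $T/w-\gamma T^2/44-L-C$, which tends to infinity.

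We choose the smallest $\mu\in[-C_0/w,C_0/w]$ for which $S=S_h$ at all clean states. By compactness and continuity, some clean state $s^*$ then has an optimal action $A^*$ that differs from $\pi_h$. At clean states the loss of $A^*$ is concave in $p$ and nonnegative. We may therefore take $p\in\{0,1\}$ at $s^*$.

Call a held state \emph{quiet} if the pair was not sensed in the previous slot.

\begin{lemma}\label{lem:S}
\emph{(a)} At held states $|S|\le C$, and at quiet states $0\le S-S_h\le C\zeta$. At dropped states $-2L\le S\le0.2L$.

\emph{(b)} At dropped states with $p\ge1-p_0$, $S\le-0.6L$.

\emph{(c)} At a quiet state, take an action that differs from $\pi_h$ and has loss at most $1/10$. Continue optimally until $J$ is dropped or the state is quiet again. Then $J$ is dropped in this way within $C$ slots with probability at least $c$.

\emph{(d)} The state $s^*$ has $p=0$. At dropped states with $p\le p_0$, $S\ge-0.2L$.
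\end{lemma}

\begin{proof}
(a) The claims on held states follow from \eqref{eq:lip}. A policy started at a dropped state can be copied, until it first senses $J$, by a user with different beliefs about $J$ and the pair. The cost of restoration varies by at most $0.1L$. So two dropped states that differ only in these beliefs have values within $0.1L+C$. The same copying from a due slot gives $S\le0.1L+C$. Restoring the hold at once gives the lower bound.

(b) Follow an optimal policy until it senses $J$, or $p<1/2$, or $w\log n$ slots have passed. The second event has probability $o(1)$. Let $F$ count the even free slots before this time. By Lemma~\ref{lem:reg}(b), the excess up to then is at most $C-c\E F$. With probability $1-o(1)$, either $J$ is sensed or $F\ge w$. Thus $S\le C-0.9L(1-o(1))+0.2L$.

(c) Suppose that the first action does not drop $J$. Stop at the first later slot where the state is quiet or the policy drops $J$. Let $Y$ count the deviations from $\pi_h$ before then. We have $Y\ge1$, and the elapsed time is at most $Y+1$. By Lemma~\ref{lem:reg}(a) and part (a),
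\[
-1/10\le-\E Y/4+C\zeta+C\,\P(\text{drop}).
\]
So a drop has probability at least $c$, and the mean elapsed time is at most $C$.

(d) Apply (c) to $s^*$ and $A^*$. During $C$ slots, $p$ stays within $O(\gamma)$ of its initial value, except with probability $O(\gamma)$. If that value were $1$, part (b) would give an optimal dropping action a value of at most $C-L/2$. This contradicts (a). So $p=0$, and by (a) and (b) some dropped state $s'$ has $p=O(\gamma)$ and $S(s')\ge-C$.

From any dropped state with $p\le p_0$, follow $\pi_d$ until the mode is that of $s'$. Sense $U$, and wait at most one slot to match the parity. The excess is at least $-C$, because $wp_0\to0$. With probability $1-o(1)$ the slot type is now that of $s'$, and $p=O(\gamma)$. By \eqref{eq:lip} and the comparison in (a), the value is then at least $-0.1L-C$.
\end{proof}

\subsection{Costly actions}

From now on $c$ and $C$ may depend on $\zeta$ and $L$. Since $S$ is bounded, the expected total loss over any interval within the horizon is minus the excess, up to $C$.

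Let $s^0$ and $s^1$ be the state $s$ with $p$ set to $0$ and $1$. The value of knowing the phase is
\[
\Phi(s)=(1-p)S(s^0)+pS(s^1)-S(s).
\]

\begin{lemma}\label{lem:phi}
Over an interval that starts with belief $p$ and in which $U$ is not sensed,
\begin{equation}\label{eq:wait}
\E\sum\Delta\ge p\,(cT-Cw)^+-C .
\end{equation}
Moreover $\Phi\le\min\{C\ell p,\ Cw(1-p),\ 1/4+Cw(p+\gamma)\}$.
\end{lemma}

\begin{proof}
Cut the interval into stretches where $J$ is kept and stretches where it is not, and apply Lemma~\ref{lem:reg} to each. The costs of restoration absorb the additive constants. The actions are independent of $U$, and every even free rest slot is a deviation from $\pi_h$.

If the initial phase is $1$, then $\E U_t\ge1/2$ in even slots. The excess is then at most $C+CT/w-c\E F\le Cw-cT$, where $F$ counts the even free slots. For either initial phase the excess is also at most $C$. This proves \eqref{eq:wait}. Counting odd free slots instead gives $\E\sum\Delta\ge cT-Cw$ for any $p$, if in addition a hidden channel is sensed in every odd free slot.

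An optimal policy therefore senses $U$ within mean time $Cw$ from $p=1$. From $p=0$ it does so within mean time $C\ell$, because $p\ge c/\ell$ after $\ell$ slots. From any state, within mean time $Cw$, it either senses $U$ or senses no hidden channel in an odd free slot.

From $s$, copy an optimal policy for $s^z$ until it senses $U$. Nothing is lost if the initial phase is $z$. Otherwise the loss is at most $C$ times one plus the mean duration. The choices $z=0$ and $z=1$ give the first two bounds on $\Phi$. For the third, take $z=0$, but sense $U$ earlier if the copied policy senses no hidden channel in an odd free slot. If the initial phase is $0$, this costs at most $1/4+C\gamma w$.
\end{proof}

For a policy run over $n$ slots, let $D$ be its expected total loss. Let $N_l$ be the expected number of gaps of $U$ that reach age $lC'\ell$, where $C'$ is a large integer. Between this age and the next one, $p\ge cC'/\ell$. So \eqref{eq:wait} gives $N_{l+1}\le N_l/2+D$ for $l\ge1$. Iterating, and using \eqref{eq:wait} once more, we get
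\begin{equation}\label{eq:long}
\begin{aligned}
\E\#\{\text{gaps reaching age }a_0\}&\le2D+1,\\
\E\#\{\text{slots with age}>a_0\}&\le C\ell(D+1).
\end{aligned}
\end{equation}

For large $L'$, sensing two hidden channels in a gate slot has loss at least $1$. Call an action \emph{costly} if its loss is at least $1/10$, if it follows such a double sensing, or if it is the first action. The expected number of costly actions is at most $C(D+1)$.

\begin{lemma}\label{lem:cost}
When $U$ has age at most $a_0$, the following actions are costly:
\begin{enumerate}
\item sensing $U$ in a gate slot, or together with another hidden channel;
\item sensing $U$ in an odd slot, if $p\ge1-p_0$, or if the age is at most $c\ell$, or if it is a rest slot;
\item at a dropped state with $p\le p_0$, sensing $J$, or sensing $U$ in an even slot.
\end{enumerate}
\end{lemma}

\begin{proof}
The value of an action $A$ that senses $U$ is affine in $p$. Hence
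\begin{equation}\label{eq:aff}
\Delta(s,A)=(1-p)\Delta(s^0,A)+p\Delta(s^1,A)-\Phi(s).
\end{equation}
At $s^0$ and $s^1$, sensing $U$ gives no information. Its loss there is at least the reward it replaces, minus $1/4$.

In case 1 the replaced reward is at least $1$, and $\Phi\le1/4+o(1)$. In case 2 it is at least $1/2$, and it suffices that $\Phi\le1/10$. In the first two situations this follows from Lemma~\ref{lem:phi}. An odd free rest slot follows a gate slot where $J$ was sensed. Unless that was a double sensing, the state is quiet and $\Phi\le C\zeta$.

In case 3, sensing $J$ has value at most $C-0.9L$, so it is costly by Lemma~\ref{lem:S}(d). It remains to consider $A=\{U\}$ in an even free slot that does not follow a double sensing. After this action at $s^0$, the cases already proved show that an optimal next action is to sense no hidden channel, or one channel of the pair.

Instead of $U$, sense the better channel of the pair. It pays at least $-1-C\zeta$, and is idle with probability at least $0.98$. If it is idle, sense it again in the next slot, which earns $99$ instead of at most $1$. If it is busy, copy the optimal action, using the other channel of the pair if needed. By symmetry, convexity and \eqref{eq:lip}, the remaining expected value decreases by at most $C\zeta$. So $\Delta(s^0,\{U\})\ge90$, and \eqref{eq:aff} concludes.
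\end{proof}

\subsection{Good policies gain little information}

Let $\cO$ be the number of odd gaps of $U$, and let $P_0,P_\pm$ be the laws of the history.

\begin{lemma}\label{lem:info}
If $D\le n\eta$, then $\E\cO=o(n)$ and $\mathrm{KL}(P_0,P_\pm)=o(1)$.
\end{lemma}

\begin{proof}
The beliefs about $U$ differ by $\eta(1-\rho^a)$, and $\eta=o(\gamma)$. The even gaps therefore contribute at most $C\eta^2\gamma n$ to the divergence. An odd gap of length $k$ contributes at most $C\eta^2/\min(1,k\gamma)$.

Call a gap \emph{exceptional} if it or the preceding gap reaches age $a_0$, or if it contains a costly action, endpoints included. By \eqref{eq:long}, there are at most $C(D+1)$ such gaps on average. They contribute at most $C\eta^2(D+1)/\gamma$.

Call an observation of $U$ a \emph{surprise} if its phase differs from the previously observed one. There are at most $n\gamma$ surprises on average.

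Consider a non-exceptional gap from an odd slot to an even slot. By Lemma~\ref{lem:cost}, it starts in the closed mode with $p\le p_0$, and $J$ is dropped after that slot. If the phase observed there were $0$, the next sensing of $J$ or $U$ would be costly. So the gap starts with a surprise. It ends in a free slot, hence in the open mode, so it lasts at least until the next change of mode. The inverse of this waiting time has mean at most $C\log n/w$. These gaps thus contribute at most $C\eta^2n\log n/w$.

Odd gaps alternate in direction, so $\E\cO\le C(n\gamma+D+1)$. A non-exceptional gap from an even slot to an odd slot has length at least $c\ell$, and contributes at most $C\eta^2\ell$. Altogether,
\[
\mathrm{KL}(P_0,P_\pm)\le C\eta^2\Big(\frac{n\eta}\gamma+\frac{n\log n}w\Big)=O(\log^{-2}n).\qedhere
\]
\end{proof}

\subsection{A second good policy}

Let $a_t$ be the age of $U$, and put
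\[
Z=\sum_{t\le n,\ t\ \rm even\ free}(1-\rho^{a_t})\in[0,2n].
\]

\begin{lemma}\label{lem:second}
There is a policy $\pi'$ whose total loss is surely $o(n\eta)$, and for which $\E Z\ge n/9$.
\end{lemma}

\begin{proof}
Call a held state a \emph{trigger} if it has the same parity, $G_{t-1}$ and $J_{t-1}$ as $s^*$, if the pair has not been sensed for $\log n$ slots, and if $U$ was last seen in phase $0$, at most three slots ago. At a trigger, $A^*$ has loss at most $C/\ell$. This follows from \eqref{eq:lip} for the pair, and from the bound $|S(s)-S(s^0)|\le C\ell p$ given by Lemma~\ref{lem:phi}.

Policy $\pi'$ takes $A^*$ at the first $n\gamma\log n$ triggers. Otherwise it takes an optimal action, preferring $\pi_h$ in case of a tie. Its total loss is at most $Cn\gamma\log n/\ell=o(n\eta)$.

Cut time at surprises, and at the moments when the age of $U$ reaches $a_0$ or is reset after doing so. By \eqref{eq:long}, there are $O(n\gamma)$ segments on average. Consider a segment in which the last observed phase is $0$ and the age is at most $a_0$. Suppose that the allowance of triggers is not exhausted.

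Under $\pi_h$, every combination of parity, $G_{t-1}$ and $J_{t-1}$ occurs within three slots of a sensing of $U$ with probability at least $c/w$. In the open mode, such sensings have a frequency bounded away from zero. So with probability at least $c$, $\pi_h$ meets a trigger or ends the segment within $Cw$ slots.

By Lemma~\ref{lem:reg}(a), optimal play from a held state reaches a quiet state or drops $J$ in bounded mean time. By Lemma~\ref{lem:S}(c), each deviation from $\pi_h$ at a quiet state leads to a drop with probability at least $c$. Hence $J$ is dropped, or the segment ends, after mean time $O(w)$ and a mean number $O(1)$ of triggers.

After the drop, Lemma~\ref{lem:cost} shows that, for the rest of the segment, $\pi'$ does not sense $J$ and does not sense $U$ in even slots. After at most $a_0$ further slots, the last sensing of $U$ is therefore in an odd slot.

It follows that the allowance is exhausted with probability $O(1/\log n)$. It also follows that only $O(n\gamma a_0)+o(n)=o(n)$ slots, on average, have a last observation of phase $0$ made in an even slot. Slots whose true phase is $0$ and whose last observed phase is $1$ number at most $p_0n+o(n)$ on average, by \eqref{eq:long}. There are $(1/8+o(1))n$ even free slots with true phase $0$ on average. All but $o(n)$ of them have odd age, and contribute at least $1$ to $Z$.
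\end{proof}

Both $\pi_h$ and $\pi'$ sense $G$ in every gate slot, and $G_t=0$ in free slots. They can thus compute $G_{t-1}$ without help, and are valid benchmarks in the original problem.

\subsection{End of the proof}

Sum the optimality equation for $S$ along the $\theta_0$-beliefs, and take expectations under $\theta_\pm$. In an even free slot, the conditional mean of $\bar r_t$ changes by $\pm\eta(1-\rho^{a_t})/44$. When $U$ is sensed, the conditional means of the reward and of the next value of $S$ change by $O(\eta(1-\rho^{a_t}))$. For every policy this gives
\begin{equation}\label{eq:final}
\E_\pm\sum_{t\le n}(r_t-\bar r_t)=-\E_\pm\sum_{t\le n}\Delta\mp\frac\eta{44}\E_\pm Z+O\big(1+\eta n\gamma+\eta\,\E_\pm\cO\big).
\end{equation}

Policy $\pi_h$ has excess $O(1)$ under all three parameters. So an algorithm has regret at least $D-C$ under $\theta_0$, and we may assume that $D\le n\eta$. Lemma~\ref{lem:info} then applies to the algorithm and to $\pi'$. By Pinsker's inequality, both satisfy $\E_\pm Z=\E Z+o(n)$ and $\E_\pm\cO=o(n)$.

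Compare the algorithm with $\pi_h$ under $\theta_+$, and with $\pi'$ under $\theta_-$. By \eqref{eq:final} and Lemma~\ref{lem:second},
\[
R_n(\theta_+)\ge\frac\eta{44}\big(\E Z-o(n)\big),\qquad R_n(\theta_-)\ge\frac\eta{44}\Big(\frac n9-\E Z-o(n)\Big).
\]
For large $n$ the sum is at least $n\eta/400=n^{4/7}/(400\log^2n)$.\qed

\begin{thebibliography}{99}

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{Barak} O.~Barak, T.~Gafni, S.~Ginzach, and K.~Cohen. Learning the myopic policy in restless bandits with unknown Markovian dynamics. arXiv:2612.03635, 2026.

\bibitem{BPS} G.~Bart\'ok, D.~P\'al, and C.~Szepesv\'ari. Minimax regret of finite partial-monitoring games in stochastic environments. In \emph{Conference on Learning Theory}, 2011.

\bibitem{Dai} W.~Dai, Y.~Gai, B.~Krishnamachari, and Q.~Zhao. The non-Bayesian restless multi-armed bandit: a case of near-logarithmic regret. In \emph{IEEE ICASSP}, 2011.

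\bibitem{FCG} S.~Filippi, O.~Capp\'e, and A.~Garivier. Regret bounds for opportunistic channel access. arXiv preprint, August 2009.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{JAT} Y.~H. Jung, M.~Abeille, and A.~Tewari. Thompson sampling in non-episodic restless bandits. arXiv:1910.05654, 2019.

\bibitem{LLZ} H.~Liu, K.~Liu, and Q.~Zhao. Learning in a changing world: restless multiarmed bandit with unknown dynamics. \emph{IEEE Trans. Information Theory}, 59(3), 2013.

\bibitem{LZ} K.~Liu and Q.~Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. \emph{IEEE Trans. Information Theory}, 56(11), 2010.

\bibitem{OMLE} Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? In \emph{Conference on Learning Theory}, 2022.

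\bibitem{Mao} H.~Mao, S.~B. Venkatakrishnan, M.~Schwarzkopf, and M.~Alizadeh. Variance reduction for reinforcement learning in input-driven environments. In \emph{International Conference on Learning Representations}, 2019.

\bibitem{ORAM} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos. Regret bounds for restless Markov bandits. \emph{Theoretical Computer Science}, 558:62--76, 2014.

\bibitem{TL} C.~Tekin and M.~Liu. Online learning of rested and restless bandits. \emph{IEEE Trans. Information Theory}, 58(8), 2012.

\bibitem{WHL} S.~Wang, L.~Huang, and J.~C.~S. Lui. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. In \emph{Advances in Neural Information Processing Systems}, 2020.

\end{thebibliography}
\end{document}
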